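\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{\xi^\star}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Exact Thresholds with Constant Recourse\\ for Clairvoyant Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In consistent submodular maximization, elements arrive one at a time, and an algorithm keeps at most $k$ of them while making few changes per arrival. Balkanski et al.\ showed that, when the stream is known and computation is unlimited, the approximation thresholds are $3/4$ for deterministic and $\xs\approx0.7942$ for randomized algorithms. Their algorithms come within $\eps$ of these values using $O(\eps^{-3}\log(1/\eps))$ and $O(\eps^{-2})$ changes per arrival.

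We remove $\eps$ from both the ratio and the recourse. An absolute constant number of changes per arrival suffices for a deterministic $3/4$-approximation and for a randomized $\xs$-approximation. For randomized algorithms with $C$ changes per arrival, where $C$ lies between an absolute constant and $k$, the optimal ratio is $\xs+\Theta(C/k)$. We also give a short construction of $3/4$-certificates, for which a human-readable proof was open.
\end{abstract}

\section{Introduction}

An algorithm with bounded recourse must follow a changing optimum while changing its own solution slowly. For monotone submodular maximization, Balkanski et al.~\cite{BDF} showed that this costs a constant factor even if the algorithm knows the future and has unlimited time. They identified the factor as $3/4$ for deterministic algorithms and $\xs\approx0.7942$ for randomized ones.

These numbers are limits. The known algorithms reserve part of their capacity for recent arrivals, lose value while switching solutions, and, in the deterministic case, round a fractional solution. Each loss vanishes only as the recourse tends to infinity. This leaves a basic question:
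\begin{quote}
\emph{Must the recourse grow as the ratio approaches the threshold, or does one fixed budget of changes reach it?}
\end{quote}
We show that one fixed budget reaches it, with or without randomization.

\subsection{The Model}

We use the model of~\cite{BDF}. The input is a nonnegative monotone submodular function $f$, a bound $k$, and a stream $x_1,x_2,\dots$ of finite length, all known in advance. At time $t$ the algorithm holds a set $S_t\subseteq X_t=\{x_1,\dots,x_t\}$ with $|S_t|\le k$, starting from $S_0=\varnothing$. We write $\OPT_t$ for the largest \emph{value} of such a set. Computation is unrestricted.
\begin{itemize}
\item \textbf{Approximation.} The ratio is $\alpha$ if $\E f(S_t)\ge\alpha\OPT_t$ for every instance and every $t$.
\item \textbf{Consistency.} The algorithm is $C$-consistent if $|S_t\triangle S_{t-1}|\le C$ for every $t$ and every outcome of its random choices.
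\end{itemize}

We assume $f(\varnothing)=0$, since adding a constant only improves the ratio, and write $f(S\mid T)=f(S\cup T)-f(T)$. We pad sets with worthless dummy elements, which are always available, and make sets disjoint by taking parallel copies. Undoing these operations increases neither size nor recourse. We often use the sampling inequality~\cite[Lemma~2.2]{FMV}: if $g$ is submodular on $N$, and a random set $Z$ contains each element with probability $y$, not necessarily independently, then
\begin{equation}\label{eq:sample}
\E g(Z)\ge(1-y)\,g(\varnothing)+y\,g(N).
\end{equation}

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Balkanski et al.~\cite{BDF}}&\multicolumn{2}{c}{This paper}\\
&ratio&recourse&ratio&recourse\\
\midrule
deterministic&$3/4-\eps$&$O(\eps^{-3}\log(1/\eps))$&$3/4$&$O(1)$\\
randomized&$\xs-\eps$&$O(\eps^{-2})$&$\xs+\Omega(C/k)$&any $C\in[C_0,k]$\\
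\bottomrule
\end{tabular}
\caption{Clairvoyant algorithms with unrestricted computation. No $C$-consistent algorithm beats $3/4+O(C/k)$ deterministically, or $\xs+O(C/k)$ with randomization~\cite[Theorems~3 and~1]{BDF}.}
\end{table}

\subsection{Results and Techniques}

Let $\xs$ be the root of $89\xi^4-44\xi^3-19\xi^2-3\xi+1$ in $(1/2,1)$.

\medskip\noindent
\textbf{Main Result 1 (Exact randomized bound; see Thm.~\ref{thm:rand}).}
\emph{For an absolute constant $C_0$, there is a randomized $C_0$-consistent clairvoyant $\xs$-approximation. For $C_0\le C\le k$, the best ratio of a randomized $C$-consistent clairvoyant algorithm is $\xs+\Theta(C/k)$.}
\medskip

The upper bound is from~\cite{BDF}. For the algorithm, observe that $j$ arrivals may use $j$ units of capacity, but they also permit $Cj$ changes. We show that on nearly worst-case instances these changes gain more than the capacity costs. The tool is a stability version of the interval-selection bound of~\cite{BDF}.

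\medskip\noindent
\textbf{Main Result 2 (Exact deterministic bound; see Thm.~\ref{thm:det}).}
\emph{For an absolute constant $C_0$, there is a deterministic $C_0$-consistent clairvoyant $3/4$-approximation.}
\medskip

If the next arrivals are valuable, we construct a fractional certificate whose level exceeds $3/4$ by a constant, and this slack pays for all losses. Otherwise we pass directly from one solution to another. Such a crossing is critical only if the two solutions behave like the rows and columns of a grid. We measure their distance from a grid and use it to choose a time at which the crossing loses nothing.

\paragraph{Discussion.}
Over all $k$, the best ratio is the same for every fixed $C\ge C_0$. Our certificates also settle a question of~\cite{BDF}, whose $3/4$-certificates have $m+3$ segments for $m$ arrivals and rest on a Lean proof. Ours have at most seven segments, and the proof can be checked by hand. We do not use the Lean result.

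\paragraph{Open Problems.}
Our constant $C_0$ is very large, and we have not tried to optimize it. What is the smallest recourse that attains each threshold? We also do not know the order of the deterministic gain over $3/4$ in terms of $C/k$.

\subsection{Related Work}

\paragraph{Consistent Submodular Maximization.}
D\"utting et al.~\cite{DFL24} introduced the problem without foresight and proved a deterministic upper bound of $1/2$. In that setting the randomized threshold is $2/3$ with unrestricted queries~\cite{DFL25} and $2-\sqrt2$ with polynomially many~\cite{FZT}. With a short lookahead, Aggarwal~\cite{Agg} obtains $1-1/e-\eps$ using polynomially many queries and $O(\eps^{-2})$ recourse. Our ratios exceed $1-1/e$, and our algorithms, like those of~\cite{BDF}, are not efficient.

\paragraph{Techniques We Build On.}
Interval selection, clairvoyant certificates, rounding with common thresholds, and the idea of moving while the optimum is flat are due to~\cite{BDF}. Random switching times come from~\cite{DFL25}. Our certificates use the fact that a set chosen for a late prefix is at least as useful for earlier prefixes, which also drives the greedy algorithm of~\cite{Agg}. Filtering arrivals by marginal value is standard in streaming~\cite{BMKK}. Crossing between two fixed sets is the reconfiguration problem of Ohsaka and Matsuoka~\cite{OM}. Here the benchmark also moves during the crossing, and parts of both sets may not have arrived.

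\section{The Exact Randomized Bound}\label{sec:rand}

\begin{theorem}\label{thm:rand}
There are absolute constants $C_0,c>0$ such that, for all $k$ and all $C\ge C_0$, some randomized $C$-consistent clairvoyant algorithm has ratio at least $\xs+c\min\{C/k,1\}$.
\end{theorem}

We state the two ingredients here and give the proofs in Appendix~\ref{app:rand}.

\subsection{Stability of Interval Selection}

For a finite family of intervals $[\ell_i,r_i]\subseteq[0,\infty)$, put $v(i,j)=\ell_j+|[\ell_i,r_i]\cap[\ell_j,\infty)|$. Lemmas~3 and~4 of~\cite{BDF} give, for every distribution of $j$,
\begin{equation}\label{eq:interval}
\E\ell_j+M\ge\xs\,\E r_j,\qquad\text{where}\quad M=\max_i\E\,[v(i,j)-\ell_j].
\end{equation}
Let $u_1\approx0.55079$ be the root of $x^4+x^3-2x^2-3x+2$ in $(0,1)$, and let $u_2=u_1^2(1+u_1)\approx0.47047$. Equality holds in~\eqref{eq:interval} for
\[
I_0=[0,1],\qquad I_1=[1,1+u_1],\qquad I_2=[1+u_1,1+u_1+u_2]
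\]
with probabilities $\beta_0=u_2$, $\beta_1=u_2/u_1-u_2$ and $\beta_2=1-u_2/u_1$. Nearly tight instances must resemble this one.

\begin{lemma}\label{lem:stable}
Consider a sequence of instances with $\E\ell_j+M\le\xs\E r_j+o(1)$. Suppose that in each of them an interval $[0,1+o(1)]$ has probability at least $1/10$. Then $M\to u_2$, and the random interval converges in distribution to the one that equals $I_h$ with probability $\beta_h$.
\end{lemma}

\subsection{Windows with a Pivot}

Within a short window, we confine the worst case to the neighborhood of one moment, the \emph{pivot}. The guarantee improves linearly with the distance from it.

\begin{lemma}\label{lem:window}
There is an absolute constant $\sigma>0$ with the following property. Let $K\ge10^7$ be even, and let $I$ consist of at most $\sigma k/K$ consecutive times. Then there are $t^*\in\mathbb Z+\frac12$ and a random feasible sequence $(S_t)_{t\in I}$, with $O(K)$ changes per step, such that
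\[
\E f(S_t)\ge\Bigl(\xs+10^{-5}\,\frac{K|t-t^*|}{k}\Bigr)\OPT_t\qquad\text{for all }t\in I.
\]
\end{lemma}

To prove Theorem~\ref{thm:rand}, we cover the stream by overlapping windows and switch between them far from their pivots.

\section{The Exact Deterministic Bound}\label{sec:det}

\begin{theorem}\label{thm:det}
There are an absolute constant $C_0$ and a deterministic $C_0$-consistent clairvoyant algorithm with $f(S_t)\ge\frac34\OPT_t$ at every time $t$.
\end{theorem}

A \emph{move} is a list of $O(k)$ single insertions and deletions through sets of size at most $k$. We construct two kinds of moves and then schedule them. The proofs are in Appendix~\ref{app:det}.

\subsection{Certificates with Slack}

A \emph{window instance} consists of buffers $\varnothing=R_0\subseteq\dots\subseteq R_m$ and a finite family of sets called \emph{cores}. For each stage $j$, a core $O_j$ maximizing $f(O\cup R_j)$ is given. Put
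\[
P_j=f(O_j\cup R_j),\qquad\lambda_j=f(R_j),\qquad g_j=P_j-\lambda_j .
\]
Monotonicity makes $P_j$ nondecreasing, and submodularity makes $g_j$ nonincreasing. A \emph{mixture} is a list of sets with weights $p_i\in[0,1]$. Its value $H_Q(p)$ under a buffer $Q$ is the expected value of $Q$ together with the selected sets, where set $i$ is selected independently with probability $p_i$. We write $H_j$ for $H_{R_j}$. On a \emph{segment} the weights vary affinely.

\begin{theorem}\label{thm:cert}
There is an absolute constant $c_0>0$ such that the following holds for every window instance with $P_0=1$. There are a mixture, called the anchor, an entry path of at most three segments from $O_0$ to the anchor, and an exit path of at most four segments from the anchor to $O_m$, such that
\[
H_j\ge\tfrac34P_j+c_0\min\{\lambda_m,1\}
\]
holds for $j=0$ along the entry, for all $j$ at the anchor, and for $j=m$ along the exit. All mixtures have total weight one and use a common list of at most six cores $O_j$, possibly with repetitions.
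\end{theorem}

Merging repeated cores only increases $H_j$. In the terminology of~\cite[Definition~3.1]{BDF}, every window instance therefore has a $(3/4,7)$-certificate. We turn paths into moves with a variant of the rounding in~\cite[Appendix~B.2.3]{BDF}.

\begin{lemma}\label{lem:round}
Fix $J$ and $\eta>0$, and let $\kappa$ be sufficiently large. Let $A_1,\dots,A_J$ have size at most $\kappa$ and value at most $V$, and let $\mathcal Q$ be a chain of buffers. There is a monotone map $p\mapsto T(p)\subseteq\bigcup_{p_i>0}A_i$ on $[0,1]^J$ such that $f(Q\cup T(p))\ge H_Q(p)-\eta V$ for all $p$ and all $Q\in\mathcal Q$, and $|T(p)|\le\kappa$ whenever $\sum_ip_i|A_i|\le\kappa$. Along a segment, $T(p)$ can be followed by at most $J\kappa$ single changes, all of which preserve the size and value bounds that hold on the segment.
\end{lemma}

\subsection{Crossing Without Loss}\label{sec:cross}

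The \emph{unevenness} of a $k$-set $S$ is
\[
\chi(S)=\max_{Y\subseteq S}\bigl(f(Y)-|Y|f(S)/k\bigr)\ge0 .
\]
Taking complements shows that $\bigl|f(Y)-|Y|f(S)/k\bigr|\le\chi(S)$ for all $Y\subseteq S$.

Let $k$ be large, and let $A,B$ be disjoint $k$-sets with $f(A)=1$ and $f(B)=1+\mu$, where $0\le\mu\le1$. Let $N\subseteq B$ have size at most $k/10$. It represents the elements that have not arrived. For $Y\subseteq A$ and $Z\subseteq B$, the deviation from a grid is
\[
\Delta(Y,Z)=f(Y\cup Z)-\bigl[1-(1-|Y|/k)(1-|Z|/k)\bigr].
\]
With $h=\lfloor k/2\rfloor$ and $x^+=\max\{x,0\}$, define
\[
\nu_N=\max\{\Delta(Y,Z):|Y|=h,\ |Z|=k-h,\ Z\cap N=\varnothing\},\qquad E_N=\nu_N^++\chi(A)+\chi(B),
\]
and write $\nu=\nu_\varnothing$.

\begin{lemma}[Rigidity]\label{lem:rigid}
For an absolute constant $K\ge1$:
\begin{enumerate}
\item[(a)] $|\Delta(Y,Z)|\le KE_N$ for all $Y\subseteq A$ and $Z\subseteq B\setminus N$;
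\item[(b)] $E_N\le E_\varnothing\le K\nu$;
\item[(c)] $\mu\le4\nu_N^++2\chi(B)$ and $\mu\le\nu+\nu_N^+$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Crossing]\label{lem:cross}
For every $\eta>0$ there is $\theta\in(0,1/100)$ such that, for large $k$ and $f(N)\le2\theta$, some move from $A$ to $B\setminus N$ stays inside $A\cup(B\setminus N)$ and has value at least
$\frac34+\min\{\nu_N-\eta E_N,\,10\theta\}$ throughout.
\end{lemma}

The error $\eta E_N$ is proportional to the distance from a grid. There is no additive rounding error, not even of order $1/k$.

\subsection{Choosing When to Cross}

If valuable arrivals are near, we use Theorem~\ref{thm:cert} and end with an uneven set. By Lemmas~\ref{lem:rigid}(b) and~\ref{lem:cross}, an uneven set can be left at any time while its deficit is small compared with its unevenness. If no valuable arrivals are near, we target a future optimum $B$. We cross immediately if $\nu_N$ is large enough, and after $B$ has arrived if $B$ is uneven. When neither applies and waiting does not help, $A$ and $B$ are very close to a grid. We then cross \emph{before} $A$ has fully arrived, while the optimum is still lower. Appendix~\ref{app:schedule} gives an invariant under which one of these options always works.

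\section*{AI Disclosure}
This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

\appendix

\section{Proofs for the Exact Randomized Bound}\label{app:rand}

\subsection{Stability of Interval Selection}

Put $q=1/\xs-1\approx0.25913$ and $\psi(x,y)=1-y/x-q(x-1)$. A \emph{chain} is a nonincreasing sequence $d_0,d_1,\dots$ that is eventually $1$. Its \emph{weight} is $\sum_n\psi(d_n,d_{n+1})$. The following facts are established in~\cite[Appendix~A.6]{BDF}, the second by solving the first-order conditions.
\begin{enumerate}
\item[(F1)] Every chain has weight at most $q$.
\item[(F2)] If $x\ge y\ge1$ and $\psi(x,y)+\psi(y,1)=q$, then $(x,y)=(1/u_2,u_1/u_2)$.
\item[(F3)] A chain with $d_0\le4/3$ has weight at most $\psi(d_0,1)$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
\emph{Nearly tight chains.}
Consider chains with $d_0\le10$ whose weights tend to $q$, and a limit point $(x,y,z)$ of $(d_0,d_1,d_2)$. We claim that it equals $(1/u_2,u_1/u_2,1)$.

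Deleting $d_n$ lowers the weight by at most $\psi(d_n,d_{n+1})$. So (F1) gives $\psi(x,y)\ge0$ and $\psi(y,z)\ge0$. Hence $y\le(1+q)^2/(4q)<1.55$ and $z\le(1+q)y-qy^2<4/3$. By (F3) and the AM--GM inequality,
\[
q\le\psi(x,y)+\psi(y,z)+\psi(z,1)\le F(y):=3+3q-qy-2\sqrt{qy}-2\sqrt{q+1/y}.
\]
For $y\ge4/3$ we have $F'(y)\le-q-\sqrt{q/y}+y^{-3/2}<0$, and $F(4/3)<0.248<q$. Thus $y<4/3$. Now
\[
\psi(y,z)+\psi(z,1)-\psi(y,1)=(z-1)(1/z-1/y-q)\le(z-1)(1/4-q),
\]
so (F1) forces $z=1$. The claim follows from (F2).

\emph{General instances.}
Since $M\ge1/10-o(1)$, rescaling to $M=1$ preserves near-tightness. We use the coordinates of~\cite[Appendix~A.5]{BDF}. Write $[\ell,r]$ for the random interval, and put
\[
W(x)=\Pr[\ell\le x],\qquad H(x)=\int_0^xW,\qquad X=H^{-1},\qquad d(y)=1/W(X(y)).
\]
The function $d$ is nonincreasing, lies in $[1,10]$, and is eventually $1$. Also $X(y)=\int_0^yd$ and $\Pr[H(\ell)\le y]=1/d(y)$. The condition $M=1$ gives $r\le\bar r:=X(H(\ell)+1)$. By Fubini's theorem,
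\[
\E\ell=\int_0^\infty(d(y)-1)\,dy,\qquad\E[\bar r-\ell]=1+\int_0^\infty\Bigl(1-\frac{d(y+1)}{d(y)}\Bigr)dy .
\]
Therefore
\[
(1+q)(\E\ell+1)-\E r=\E[\bar r-r]+\int_0^1\Bigl(q-\sum_{n\ge0}\psi\bigl(d(y+n),d(y+n+1)\bigr)\Bigr)dy .
\]
The left side is at most $o(1)$, and the integrand is nonnegative by (F1). So $\E[\bar r-r]\to0$, and the integrand tends to zero in measure. By the claim and monotonicity, $d$ tends pointwise to $1/u_2$ on $(0,1)$, to $u_1/u_2$ on $(1,2)$, and to $1$ on $(2,\infty)$.

It follows that $H(\ell)$ converges in distribution to the variable that equals $h$ with probability $\beta_h$. Hence $[\ell,\bar r]$, and with it $[\ell,r]$, converges to $I_h/u_2$ with probability $\beta_h$. The interval $[0,(1+o(1))/M]$ has probability at least $1/10$, so the original $M$ tends to $u_2$.
\end{proof}

\subsection{Windows with a Pivot}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
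Let $t_0$ be the first time in $I$. If $\OPT_{t_0}=0$, keeping all later arrivals is optimal. Otherwise normalize $\OPT_{t_0}=1$.

\paragraph{The buffer and the pivot.}
Start with $R_{t_0}=\varnothing$, and add $x_t$ to the buffer if $f(x_t\mid R_{t-1})\ge60/k$. With $\lambda_t=f(R_t)$, we have
\[
|R_t|\le k\lambda_t/60,\qquad\OPT_t\le1+\lambda_t+\sigma .
\]
Let $t^*-\frac12$ be the last time in $I$ with $\lambda_t<1/2$. All our sequences contain $R_t$, so times with $\lambda_t\ge0.8\,\OPT_t$ need no attention. Call the other times \emph{hard}. They satisfy $\OPT_t\le6$.

By the minimax theorem, it suffices to fix a distribution of a hard time $t$ and find a possibly random sequence with
\begin{equation}\label{eq:goal}
\E f(S_t)-\xs\E\OPT_t\ge10^{-4}Kx,\qquad\text{where }x=\E|t-t^*|/k .
\end{equation}
Note that $Kx\le\sigma$.

\paragraph{Reduction to intervals.}
Let $s$ be the first time with $\Pr[t\le s]\ge1/10$. Then $\Pr[t\ge s]\ge9/10$. Thus $|s-t^*|\le10kx$ and $\E|t-s|\le11kx$. Put $f'=f(\,\cdot\mid R_s)$, let $O_t$ maximize $f'(O\cup R_t)$ over $k$-sets $O\subseteq X_s$, and let
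\[
\ell_t=f'(R_t),\qquad r_t=f'(O_t\cup R_t).
\]
Both endpoints are nondecreasing, and the lengths are nonincreasing. All times $t\le s$ have the interval $[0,r_s]$, and $1-\lambda_s\le r_s\le1+\sigma$. Submodularity for $t\le i$ and monotonicity for $t\ge i$ give $f'(O_i\cup R_t)\ge v(i,t)$. Indices $i$ will range over the support of $t$.

Consider any sequence of $k$-sets $Y_t\subseteq X_s$, stored in $k$ slots of which $O(K)$ change per step. Order the slots uniformly at random, overwrite the first $|R_t|$ of them by $R_t$, and omit the elements that have not arrived. This defines a feasible sequence $S_t$ with $O(K)$ changes per step.

As $f(Y_t)\le\OPT_s\le6$, inequality~\eqref{eq:sample} shows that overwriting costs at most $6|R_t|/k\le\lambda_s/10+6(t-s)^+/k$ in expectation. For $t<s$, each omitted element has marginal value below $60/k$ over $R_s$. So the expected value at time $t$ is at least
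\[
f'(Y_t\cup R_t)+\lambda_s\mathbf 1[t\ge s]-\lambda_s/10-60|t-s|/k .
\]
Similarly, $\OPT_t\le\lambda_s+r_t+60|t-s|/k$. Since $0.8-\xs>0.005$, we obtain
\begin{equation}\label{eq:reduce}
\E f(S_t)-\xs\E\OPT_t\ge\E\bigl[f'(Y_t\cup R_t)-\xs r_t\bigr]+0.005\lambda_s-1400x .
\end{equation}

Let $\Sigma=\max_i\E[f'(O_i\cup R_t)-\xs r_t]$, which is nonnegative by~\eqref{eq:interval}. If $\Sigma+\lambda_s\ge\sigma$, a constant sequence $Y_t=O_i$ makes~\eqref{eq:reduce} at least $0.005Kx-1400x$, which proves~\eqref{eq:goal}. Assume therefore that $\Sigma+\lambda_s<\sigma$. It suffices to make the first term on the right of~\eqref{eq:reduce} at least $3\cdot10^{-4}Kx$.

\paragraph{The nearly tight case.}
Below, $o(1)$ tends to zero with $\sigma$, uniformly over all instances. By Lemma~\ref{lem:stable}, $M=u_2+o(1)$, and there are sets of times $T_0,T_1,T_2$, of probabilities $\beta_h+o(1)$, whose intervals are within $o(1)$ of $I_h$. We may take $T_0$ to be an initial part of the support. It lies before $t^*$, while $T_1$ and $T_2$ lie after $t^*$.

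The last time $e$ in the support is hard, so $r_e-\ell_e\ge\ell_e/4-o(1)\ge(1+u_1)/4-o(1)$. Hence every interval has length greater than $0.387$.

Define the nonincreasing function $\rho_i(t)=f'(O_i\mid R_t)$, and put $b_i=f'(O_i)$ and $a_i=\E[\rho_i(t)\mid t>t^*]$. On $T_0$ we have $\rho_i(t)=b_i-o(1)$. From $\Sigma<\sigma$ and~\eqref{eq:interval} we get $\E\rho_i(t)\le M+\sigma$, and so
\begin{equation}\label{eq:budget}
u_2b_i+(1-u_2)a_i\le u_2+o(1)\qquad\text{for every }i .
\end{equation}

By~\eqref{eq:interval} and minimax, there is a distribution $\alpha$ with $\E_{i\sim\alpha}v(i,t)\ge\xs r_t$ for every $t$ in the support. Draw $i\sim\alpha$. The constant sequence $O_i$ makes the term we are bounding nonnegative, and we now improve it.

Put $y_t=K|t-t^*|/k\le\sigma$. To \emph{drift toward} a set $O'$ means to let $Y_t$ be $O_i$ with its first $y_tk$ elements replaced by the first $y_tk$ elements of $O'$, in independent random orders. Applying~\eqref{eq:sample} twice, the expectation of $f'(Y_t\mid R_t)$ is at least $(1-y_t)^2\rho_i(t)+y_t(1-y_t)f'(O_i\cup O'\mid R_t)$. So the drift gains at least
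\begin{equation}\label{eq:rate}
y_t\bigl(f'(O_i\cup O'\mid R_t)-2\rho_i(t)-o(1)\bigr).
\end{equation}

\paragraph{After the pivot.}
Every $i$ drifts toward $O_e$, for which $f'(O_e\mid R_t)>0.387$. We have $\E_\alpha b_i\ge\xs r_s$, so~\eqref{eq:budget} gives
\[
\E_\alpha a_i\le\frac{u_2(1-\xs)}{1-u_2}+o(1)<0.184 .
\]
After the pivot, $\rho_i(t)$ is nonincreasing and $y_t$ is increasing, so their conditional covariance is nonpositive. The expected gain is therefore at least $0.01\,\E[y_t\mathbf 1[t>t^*]]$.

\paragraph{Before the pivot.}
Call $i$ \emph{late} if $r_i\ge1+u_1+0.02$. For $t\in T_2$,
\[
\E_\alpha[v(i,t)-\ell_t]\ge\xs(1+u_1+u_2)-(1+u_1)-o(1)>0.054 .
\]
Late indices contribute at most $1+o(1)$ each, and the others at most $0.02+o(1)$. So $i$ is late with probability at least $0.03$. Before the pivot, late indices drift toward $O_s$, and the others keep $O_i$.

A late index $i$ follows all of $T_1$, so $\rho_i>0.387$ on $T_1$. Then~\eqref{eq:budget} gives $b_i\le1-0.387\beta_1/u_2+o(1)<0.685$. Since $b_s=1+o(1)$, it also gives $a_s=o(1)$. Hence $\rho_s(t_1)=o(1)$ for some $t_1\in T_1$, and
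\[
f'(O_i\cup O_s)\ge b_s+f'(O_i\mid O_s\cup R_{t_1})\ge b_s+\rho_i(t_1)-\rho_s(t_1)\ge1.387-o(1).
\]
Thus the bracket in~\eqref{eq:rate} is at least $0.017-o(1)$ on $T_0$. At the other times before the pivot it is at least $-3$. Those times have probability $o(1)$ and smaller $y_t$ than all of $T_0$. So each late index gains at least $0.01\,\E[y_t\mathbf 1[t<t^*]]$.

For a small enough constant $\sigma$, the total gain is at least $3\cdot10^{-4}\,\E y_t=3\cdot10^{-4}Kx$, as required.
\end{proof}

\subsection{Joining the Windows}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
If $2k\le C$, maintain an optimum. Otherwise let $K=2\lfloor c'C\rfloor$ for a small constant $c'$. We have $K\ge10^7$ if $C_0$ is large. Put $w=2\lfloor\sigma k/(2K)\rfloor$, and apply Lemma~\ref{lem:window} to each window $[jw/2,jw/2+w)$, $j\ge0$.

The overlap of two consecutive windows contains an interval of $\Omega(w)$ times at distance $\Omega(w)$ from both pivots. On this interval both sequences have ratio at least $\xs+\sigma'$, for an absolute constant $\sigma'>0$. Cut the interval into $\lceil2/\sigma'\rceil$ nearly equal pieces, which are nonempty if $c'$ is small. Choose one piece uniformly and independently. During it, switch from the old sequence to the new one slot by slot. This adds $O(k/w)=O(K)$ changes per step.

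On these intervals the ratio is at least $(1-\sigma'/2)(\xs+\sigma')\ge\xs+\sigma'/2$. Elsewhere it is $\xs+\Omega(K/k)$, because $|t-t^*|\ge1/2$. The recourse is $O(K)$, which is at most $C$ for small $c'$.
\end{proof}

\section{Proofs for the Exact Deterministic Bound}\label{app:det}

\subsection{Certificates with Slack}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Put $\eps=c_0\min\{\lambda_m,1\}$ and $Q_j=P_j-4\eps$. The \emph{loss} of a mixture at stage $j$ is $L_j=P_j-H_j$. We need losses of at most $Q_j/4$.

If we add $O_c$ with weight $p$ to a mixture, the gain is nonincreasing in the stage. At a stage $j\ge c$ it is at least $p(P_c-H_j)$. So the new loss is at most
\begin{equation}\label{eq:add}
L_j-pL_c\quad(j\le c),\qquad\qquad(1-p)L_j+p(P_j-P_c)\quad(j\ge c).
\end{equation}

\paragraph{Step 1: choosing a base.}
For a \emph{base} stage $i$, write $A=O_i$, $\gamma=g_i$ and $\pi=Q_i$. For $j\ge i$, put $\delta_j=P_j-f(A\cup R_j)$. Then $0\le\delta_j\le\min\{g_j,Q_j-\pi\}$. Start with $i=0$. As long as some $j>i$ satisfies
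\begin{equation}\label{eq:promote}
g_j>0.8\pi\qquad\text{and}\qquad g_j+\delta_j>1.1\pi,
\end{equation}
make $j$ the base. The new value of $\gamma+\pi$ exceeds $2.1$ times the old $\pi$. So we always have
\begin{equation}\label{eq:base}
\gamma=\pi=1,\qquad\text{or}\qquad0.8\le\gamma\le1\ \text{ and }\ \gamma+\pi\ge2.1 .
\end{equation}
Because $Q_0=1-4\eps$, these relations hold only up to $O(\eps)$. We suppress this error, since we use~\eqref{eq:base} only in inequalities that hold with an absolute margin, and $c_0$ is small.

A second change of base requires $\gamma>0.8\pi$, and hence $\gamma\ge14/15$ and $\pi\ge1.1$. After it, $\pi\ge1.31$, which rules out a third.

At each change, the entry path follows the segment $(O_i,1-z),(O_j,z)$. We have $f(O_j)\ge g_j$ and $f(O_j\mid O_i)\ge\delta_j$, so
\begin{equation}\label{eq:edge}
H_0\ge(1-z)\gamma+z^2g_j+z(1-z)\delta_j .
\end{equation}
Under~\eqref{eq:promote} and $g_j\le\pi$, the right side is smallest at $(g_j,\delta_j)=(0.8\pi,0.3\pi)$ or $(\pi,0.1\pi)$. It is therefore at least $(1-z)\gamma+\pi\min\{0.3z+0.5z^2,\,0.1z+0.9z^2\}$. This is at least $0.755$ both for $(\gamma,\pi)=(1,1)$ and for $(14/15,1.1)$.

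From now on the base is the final one. The mixture consisting of $A$ with weight $1-z$ has loss
\[
T_j(z)=zg_j+(1-z)\delta_j\qquad(j\ge i).
\]
The slope of $T_j$ is $f(A\mid R_j)$, which is nonincreasing in $j$.

\paragraph{Step 2: the anchor.}
Let $U=\{j\ge i:g_j\le0.8\pi\}$. This is a possibly empty final range of stages. We add weight $z$ in portions of at most $1/4$. The probability that no portion is selected is
\[
\phi(z)=1-z\ \text{ on }[0,\tfrac14],\qquad\phi(z)=\tfrac34(\tfrac54-z)\ \text{ on }[\tfrac14,\tfrac12].
\]
For the exit we also put $\phi(z)=\frac9{16}(\frac32-z)$ on $[\frac12,1]$. The inequality
\begin{equation}\label{eq:self}
\phi(z)\bigl(0.8z+(1-z)d\bigr)\le(1+d)/4
\end{equation}
holds strictly for $z\le\frac12$ and $0\le d\le0.3$. It also holds for $z\ge\frac12$ and $0.3\le d\le0.8$. Indeed, it is affine in $d$, and at these four endpoints the left side is at most $0.225$, $0.321$, $0.31$ and $0.45$, respectively. For $j\in U$, apply~\eqref{eq:self} with $d=\min\{Q_j/\pi-1,0.8\}$. This shows that
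\begin{equation}\label{eq:served}
\phi(z)T_j(z)\le Q_j/4
\end{equation}
holds strictly on $[0,\frac12]$ if $Q_j\le1.3\pi$, and holds on $[\frac12,1]$ otherwise.

Let $z_0$ be the largest $z\in[0,\frac12]$ at which~\eqref{eq:served} is an equality for some $t\in U$. If there is none, set $z_0=0$ and let the anchor be $A$. We call this the \emph{pure case}. In either case, continuity gives~\eqref{eq:served} for all $j\in U$ and $z\in[z_0,\frac12]$.

Suppose that $t$ exists, and evaluate everything at $z=z_0$. Let $c$ maximize $T_j$ over $U$. Then $Q_c\ge4\phi T_c\ge4\phi T_t=Q_t>1.3\pi$, so
\begin{equation}\label{eq:c}
\phi(z)T_c(z)\le Q_c/4\qquad\text{for all }z\in[z_0,1].
\end{equation}
Put $p=\min\{z,\frac14\}$ and $q=z-p$. Let $L'_j$ be the loss of $(A,1-z),(O_c,p)$. Let $e$ maximize $L'_j$ over $j\ge c$ if $q>0$, and let $e=m$ if $q=0$. The anchor is
\[
(A,1-z),\quad(O_c,p),\quad(O_e,q).
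\]

By~\eqref{eq:add}, $L'_j\le(1-p)T_c+p(P_j-P_c)$ for $j\ge c$. The anchor's loss is at most $(1-q)L'_j$ for $c\le j\le e$, and at most $(1-q)L'_e+q(P_j-P_e)$ for $j\ge e$. As $p,q\le\frac14$, it satisfies
\begin{equation}\label{eq:suffix}
L_j\le\phi T_c+(P_j-P_c)/4\le Q_j/4\qquad(j\ge c).
\end{equation}
Let $G$ be the gain of the two added cores at stage $c$. Then $G\ge(1-\phi)T_c$, and they gain at least $G$ at every earlier stage. So a stage $j<c$ in $U$ has loss at most $\phi T_j\le Q_j/4$. In the pure case put $G=0$; there~\eqref{eq:served} covers all of $U$.

\paragraph{Step 3: the stages before $U$.}
We claim that, with an absolute margin,
\begin{equation}\label{eq:G}
G>\pi\max\{0.5z-0.025,\ 0.9z-0.175\}\qquad\text{and}\qquad(1-z)\gamma+G>\tfrac34 .
\end{equation}
This suffices. A stage $j\le i$ has loss at most $1-(1-z)\gamma-G$. A stage $j>i$ outside $U$ has $0.8\pi<g_j\le\pi$ and $\delta_j\le1.1\pi-g_j$. For such a stage,
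\[
T_j-Q_j/4\le zg_j+(\tfrac34-z)\delta_j-\pi/4\le\pi\max\{0.5z-0.025,\ 0.9z-0.175\}.
\]

To prove~\eqref{eq:G}, put $\gamma'=\min\{\gamma,0.8\pi\}$ and $D=4\phi(1-z)-1\in[\frac18,3]$, where $\phi$ denotes the number $\phi(z)$. Equality at $t$ gives $\delta_t\le4\phi T_t-\pi$, and so $T_t\le z\gamma'+(1-z)(4\phi T_t-\pi)$. Hence
\[
G\ge\Phi(\gamma',\pi):=(1-\phi)\,\frac{(1-z)\pi-z\gamma'}{D}.
\]
This also holds in the pure case. We next check that
\begin{equation}\label{eq:Phi}
\Phi(0.8,1)>\max\{0.5z-0.025,\ 0.9z-0.175\},\qquad\Phi(0.8,1.3)>0.8z-0.05 .
\end{equation}
First, $D\cdot(\Phi(0.8,1)-0.5z+0.025)=(3-4z)\bigl(0.325-(0.3+0.5z)\phi\bigr)$, which is positive by~\eqref{eq:self}. The second term of the maximum matters only for $z\ge3/8$. What remains is the positivity of three cubics:
\begin{center}\small
\begin{tabular}{llll}
\toprule
expression&range&equals&test point\\
\midrule
$160D\,(\Phi(0.8,1)-0.9z+0.175)$&$[3/8,1/2]$&$87-483z+840z^2-432z^3$&$0.430$\\
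$20D\,(\Phi(0.8,1.3)-0.8z+0.05)$&$[0,1/4]$&$3-30z+90z^2-64z^3$&$0.217$\\
$160D\,(\Phi(0.8,1.3)-0.8z+0.05)$&$[1/4,1/2]$&$35-271z+636z^2-384z^3$&$0.288$\\
\bottomrule
\end{tabular}
\end{center}
Each cubic is convex on its range. At the test point its value exceeds $0.07$ and its slope has absolute value below $1/4$. So its tangent there is positive on the whole range, which proves~\eqref{eq:Phi}.

Since $\Phi(\gamma',\pi)\ge\pi\Phi(0.8,1)$, the first part of~\eqref{eq:G} follows. A convex combination of its two lines gives $\Phi(\gamma',\pi)\ge\pi(0.8z-0.1375)$. Therefore $(1-z)\gamma+\Phi(\gamma',\pi)>0.76$ if $\gamma=\pi=1$, and also if $\gamma\ge14/15$ and $\pi=2.1-\gamma$. For $0.8\le\gamma\le14/15$ and $\pi=2.1-\gamma$, we have $\gamma'=\gamma$, so this expression is affine in $\gamma$. It exceeds $3/4$ at $\gamma=0.8$ by~\eqref{eq:Phi}, and hence throughout. Finally, $\Phi(\gamma',\pi)$ is nondecreasing in $\pi$. This covers all of~\eqref{eq:base}.

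\paragraph{Step 4: completing the entry.}
Follow $(A,1-sz),(O_c,sp),(O_e,sq)$ for $s\in[0,1]$. Let $u$ and $w$ be the expected marginal values of the last two entries, at $s=1$, over $R_c$ and over $R_c\cup A$. Then $w\le u\le zg_c\le z\gamma$ and $G=zu+(1-z)w$. By submodularity and~\eqref{eq:sample},
\[
H_0\ge(1-sz)\gamma+s\bigl(szu+(1-sz)w\bigr).
\]
The derivative in $s$ is $-z\gamma+w+2sz(u-w)\le u-z\gamma\le0$. So $H_0\ge(1-z)\gamma+G$ throughout, and~\eqref{eq:G} applies.

\paragraph{Step 5: the exit when $U\ne\varnothing$.}
In the pure case, follow $(A,1-z),(O_m,z)$. The loss is at most $(1-z)T_m(z)$. This is at most $Q_m/4$ on $[0,\frac12]$ by~\eqref{eq:served}, and it is nonincreasing afterwards.

Otherwise, raise $z$ from $z_0$ to $1$. Give the weight taken from $A$ first to $O_c$ until it has $1/4$, then to $O_e$ until it has $1/4$, and then to a new entry $O_m$. The inequalities $T_e\le T_c$ and $L'_m\le L'_e$ persist, because the marginal value of $A$ is nonincreasing in the stage. (For the second one, either $e=m$ or $p=1/4$ stays fixed.) These are the only comparisons used in~\eqref{eq:suffix} for $j=m$. For $z\ge\frac12$, the entry $O_m$ multiplies the bound on the loss by $\frac32-z$. So the loss stays at most $\phi(z)T_c(z)+(P_m-P_c)/4$, which is at most $Q_m/4$ by~\eqref{eq:c}.

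Finally follow $(O_c,s/4),(O_e,s/4),(O_m,1-s/2)$ from $s=1$ to $s=0$. Let $u'$ be the expected marginal value of the first two entries over $R_m$ at $s=1$. The loss is at most $\frac s2(g_m-su')$. If $u'\le g_m/2$, this is largest at $s=1$, where we have just bounded it. Otherwise it is at most $g_m/4\le Q_m/4$.

\paragraph{Step 6: the exit when $U=\varnothing$.}
Write $g=g_m$, $\delta=\delta_m$, $r=g-\delta$ and $y=1-g/\pi<0.2$. Since~\eqref{eq:promote} fails, $\delta\le(0.1+y)\pi$ and $r\ge(0.9-2y)\pi$. Put $x=\lambda_m-\delta=f(A\cup R_m)-g\ge P_i-g\ge y\pi$. On the segment from $A$ to $O_m$, the loss is at most
\[
(1-z)(\delta+zr)\le\frac{g^2}{4r}=\frac{P_m-(x-\delta^2/r)}4 .
\]
If $y\ge0.05$, then $(0.1+y)^2\le0.9y(0.9-2y)$. So $x-\delta^2/r\ge0.005\pi$, which suffices.

If $y<0.05$, then $\pi<1.06$, so $i=0$, $\delta\le0.15$ and $r\ge0.8\pi$. If $x\ge\delta/2$, then $x-\delta^2/r\ge0.6x\ge\lambda_m/5$, which again suffices.

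Otherwise $1-g\le x<\delta/2$ and $\delta>2\lambda_m/3$. In this last case we take $O_m$ itself as the anchor. Its loss is at most $1-g<0.1$ at every stage, and no exit is needed. By~\eqref{eq:edge}, the segment from $O_0$ to $O_m$ has
\[
H_0\ge1-z+z^2+\delta(z-\tfrac32z^2)\ge\frac34+\frac\delta8-\frac{\delta^2}{16-24\delta}\ge\frac34+\frac\delta{10}.\qedhere
\]
\end{proof}

\subsection{Rounding}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Make the $A_i$ disjoint. Put $\zeta=\min\{\eta,1\}/(4J)$, and let $\rho>0$ be small. Build $D_i\subseteq A_i$ by adding elements of marginal value above $\rho V$ for as long as possible. Then $|D_i|\le1/\rho$. Let $\hat p_i$ be $(1-\zeta)p_i$ rounded down to a multiple of $\zeta$. Draw independent uniform thresholds $U_a\in[0,1]$, and set
\[
T(p)=\bigcup_{i:\hat p_i>0}\bigl(D_i\cup\{a\in A_i:U_a\le\hat p_i\}\bigr).
\]

Applying~\eqref{eq:sample} to each $i$ in turn gives $\E f(Q\cup T(p))\ge H_Q(\hat p)\ge H_Q(p)-2J\zeta V$. Removing one random element lowers the value by at most $\rho V$, and these decrements sum to at most $JV$. By the Efron--Stein inequality, the variance is at most $\rho JV^2$; this is the self-bounding property used in~\cite{Von}. If $\sum p_i|A_i|\le\kappa$, the size has mean at most $(1-\zeta)\kappa+J/\rho$ and variance at most $\kappa$.

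There are boundedly many vectors $\hat p$. For each one, both $f(T(p)\mid Q)$ and $H_Q(\hat p)-f(Q)\in[0,JV]$ are nonincreasing along $\mathcal Q$. Group the buffers by the second quantity into bins of width $\zeta V$, and test only the last buffer in each bin, with tolerance $\zeta V$. The number of tests depends only on $J$ and $\eta$. For small $\rho$ and large $\kappa$, Chebyshev's inequality gives an outcome that passes all value and size tests. The total error is at most $(2J+2)\zeta V\le\eta V$.

Along a segment each element changes at most once. When $T$ changes, perform the deletions first. Every intermediate set then contains $T(\min\{p,p'\})$ and lies in $T(p)$ or $T(p')$, for arbitrarily close points $p,p'$ of the segment.
\end{proof}

At a $0/1$ vector $p$, the set $T(p)$ is contained in the union of the selected sets. So a rounded path can start and end at exactly that union.

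\subsection{Rigidity and Crossing}

We first record a consequence of~\eqref{eq:sample}. Let $g$ be submodular on $\Omega$, let $|\Omega|/3\le n\le2|\Omega|/3$, and let $e\ge0$. Suppose that $g(\varnothing)\ge-e$ and that $g\le e$ on all $n$-sets. Then:
\begin{enumerate}
\item[(P1)] $g(Y)\le5e$ whenever $|Y|\ge n$.
\item[(P2)] If also $g(\Omega)\ge-e$, then $|g|\le7e$ everywhere.
\end{enumerate}
For (P1), apply~\eqref{eq:sample} to a random $n$-subset of $Y$. For (P2), applying it to a random $n$-superset gives $g(Y)\le5e$ for smaller $Y$ too. Then $g(Y)\ge g(\varnothing)+g(\Omega)-g(\Omega\setminus Y)\ge-7e$.

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
The function $\Delta$ is submodular in each argument. It satisfies $\Delta(A,Z)\ge0$, $\Delta(Y,B)\ge\mu$, $\Delta(Y,\varnothing)\ge-\chi(A)$ and $\Delta(\varnothing,Z)\ge\mu|Z|/k-\chi(B)$. Put $z=1-h/k\ge1/2$.

(a) For every $h$-set $Y$, apply (P1) to $\Delta(Y,\cdot)$ on $B\setminus N$. This gives $\Delta(Y,B\setminus N)\le5E_N$. Now apply (P2) three times: to $\Delta(\cdot,B\setminus N)$, then to $\Delta(Y,\cdot)$ for every $h$-set $Y$, and then to $\Delta(\cdot,Z)$ for every $Z\subseteq B\setminus N$. The result is $|\Delta|\le5\cdot7^3E_N$.

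(b) Let $|Y|=h$ and $|Z|=k-h$. Averaging over the other argument with~\eqref{eq:sample} gives
\begin{equation}\label{eq:halves}
(1-z)\Delta(Y,\varnothing)\le\nu,\qquad z\Delta(\varnothing,Z)\le\nu .
\end{equation}
Some $h$-set $Y_0$ has $\Delta(Y_0,\varnothing)\ge0$, so $\nu\ge0$. By (P2), $\Delta(\cdot,\varnothing)$ and $\Delta(\varnothing,\cdot)$ are $O(\nu)$. Their maxima bound $\chi(A)$ and $\chi(B)$. Also $\nu_N\le\nu$.

(c) If $Z$ avoids $N$, the second inequality in~\eqref{eq:halves} holds with $\nu_N$. So $z(z\mu-\chi(B))\le\nu_N$, which gives the first claim. For the second, draw a $(k-h)$-set $Z$ that contains $N$ with probability $z$, avoids $N$ otherwise, and is uniform subject to this. Every element of $B$ is included with probability $z$. Hence $z\nu+(1-z)\nu_N\ge\E\Delta(Y_0,Z)\ge z\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Write $E=E_N$, and let $E_0>0$ be small in terms of $\eta$.

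\emph{Suppose $E\le E_0$.}
Start from a pair attaining $\nu_N$, and build the move outward in both directions by swaps. Suppose the current pair has $|Y|+|Z|=k$ and $|Z|/k=\frac12+x$ with $|x|\le0.1$. To go toward $B\setminus N$, remove a random element of $Y$ and add a random element of $B\setminus(N\cup Z)$. Both choices have $\Omega(k)$ options. By~\eqref{eq:sample} in each argument, the expected new $\Delta$ is at least a convex combination of four values of $\Delta$, in which $\Delta(Y,Z)$ has weight $1-O(1/k)$. By Lemma~\ref{lem:rigid}(a), some swap therefore lowers $\Delta$ by at most $O(E/k)$. The direction toward $A$ is handled in the same way. So the value at position $x$ is at least
\[
\tfrac34+x^2+\nu_N-O(E)(|x|+1/k)\ge\tfrac34+\nu_N-O(E^2+E/k)\ge\tfrac34+\nu_N-\eta E .
\]
Once $|x|>0.1$, finish with arbitrary swaps, and delete the rest of $Y$ when $B\setminus N$ is exhausted. By Lemma~\ref{lem:rigid}(a), these sets have value at least $0.76-KE\ge\frac34+\nu_N$.

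\emph{Suppose $E>E_0$.}
Then $\nu>E_0/K$. Let $(Y,Z)$ attain $\nu$; here $o(1)$ refers to $k\to\infty$. Apply~\eqref{eq:halves} to the complements of $Y$ and $Z$, adjusted by one element if $k$ is odd. This gives $f(Y),f(Z)\ge\frac12-2\nu-o(1)$. If both values are at least $0.1$, put $\nu'=\min\{\nu,0.2\}$. Otherwise one of the complements is worth more than $0.9$. In that case replace $(Y,Z)$ by this complement and a best set of the remaining size from the other side, and put $\nu'=0.15$. In both cases
\[
f(Y\cup Z)\ge\tfrac34+\nu',\qquad f(Y),f(Z)\ge\tfrac12-2\nu'-o(1).
\]
For $s\in[0,1]$, the mixture $(Z,1),(Y,1-s),(B\setminus Z,s)$ has value at least
\[
s+(1-s)^2f(Y\cup Z)+s(1-s)f(Z)\ge\tfrac34+\tfrac{s^2}4+\nu'(1-4s+3s^2)-o(1)\ge\tfrac34+\tfrac{\nu'}{17}-o(1),
\]
where we used $\nu'\le1/5$. The same holds toward $A$. Round these two segments by Lemma~\ref{lem:round} with $\kappa=k$ and error $\theta$, and remove $N$ from every set at cost at most $2\theta$. For small $\theta$, all values are at least $\frac34+10\theta$.
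\end{proof}

\subsection{The Schedule}\label{app:schedule}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
It suffices to show that a valid sequence of sets exists, since exhaustive search then finds one.

\paragraph{Parameters.}
Let $K$ be as in Lemma~\ref{lem:rigid}. Put
\[
K_0=64K,\qquad K_1=10K_0,\qquad K_2=6K_1^2,\qquad\eta=1/(18K_1^2),
\]
and take $\theta$ from Lemma~\ref{lem:cross}. Choose $\theta_1>0$ sufficiently small in terms of these constants and $c_0$. Then choose a sufficiently large integer $L$; in particular, $(1+\theta_1)^L\ge5$. Let $b=\lfloor\theta_1k/(5L)\rfloor$. We may assume that $k$ exceeds any given constant, since maintaining an optimum has recourse $2k$.

Ignore worthless elements at the start of the stream, and append worthless elements at its end. Cut the stream into blocks of $b$ arrivals, numbered from $0$. Let $X^n=X_{nb}$ and $a_n=\OPT_{nb}$ describe the start of block $n$, and let $e_n=a_{n+1}-a_n$. Thus $a_0=0<a_1$. Block $n$ is \emph{flat} if $e_n\le\theta_1a_n$.

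Each block will host a bounded number of moves. Spreading them evenly gives recourse $O(k/b)=O(1)$. A move in block $n$ is safe if it uses only $X^n$ and its values are at least $\frac34a_{n+1}$.

\paragraph{The invariant.}
A \emph{state} $(n,A)$ consists of a flat block $n$, a $k$-set $A\subseteq X^n$, and a valid schedule that reaches $A$ in block $n$. Its \emph{deficit} is $d=a_{n+1}-f(A)$. We use three types of states.
\begin{itemize}
\item \textbf{Rising:} $d\le\theta_1a_n$ and $a_{n+L}-f(A)\ge K_1d$.
\item \textbf{Ahead:} $f(A)=a_n$, and the schedule already holds $A\cap X^{n'}$ in a block $n'\in[n-L,n)$ with $a_n-a_{n'+1}\ge Le_n/2$.
\item \textbf{Uneven:} $D:=a_n-f(A)+2K_1e_n\le\min\{\chi(A)/K_1,\ 4\theta f(A)\}$.
\end{itemize}
We show that every such state leads, in at most two steps, to another with larger $n$. A step from $n$ to $t$ places moves only in blocks $n$, $t$ and, from an ahead state, $n'$. The block $n'$ lies after the preceding state. Apart from these moves, there are $O(b)$ changes per block. The theorem then follows by induction.

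\paragraph{Reaching an uneven state.}
Suppose that in a flat block $t$ we reach a set $A\subseteq X^t$ with $f(A)\ge(1-\theta_1)a_t$, and that $A$ contains a set $R$ with $|R|\le5Lb$ and $f(R)\ge\theta a_t/2$. Then $\chi(A)\ge(\theta/2-\theta_1)a_t$ and $D\le(1+2K_1)\theta_1a_t$. So $(t,A)$ is uneven.

Put $\kappa=k-5Lb$. If none of the $L$ blocks before block $u$ is flat, then $a_u\ge5a_{u-L}$. By subadditivity, the $5Lb$ most recent arrivals are then a $4/5$-approximation at the start of block $u$ and throughout it. We can \emph{coast} by holding them until the first flat block $t\ge u$. There we freeze this buffer and fill the other slots with a best $\kappa$-subset of $X^t$. This is safe, and by~\eqref{eq:sample} it gives an uneven state. Coasting from the start of the stream, when the buffer contains everything, gives the first state.

\paragraph{Leaving an uneven state.}
Suppose $a_{n+L}-a_n\ge K_1e_n$. Normalize $f(A)=1$, and let $B$ be optimal in $X^n$. Since $\eta K\le1/8$, Lemmas~\ref{lem:rigid}(b) and~\ref{lem:cross} with $N=\varnothing$ give a move to $B$ of value at least
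\begin{equation}\label{eq:full}
\tfrac34+\min\{\tfrac78\nu,\ 10\theta\}.
\end{equation}
Here $\nu\ge\chi(A)/K\ge2D$ and $d\le D\le4\theta$. So the move is safe in block $n$, and $(n,B)$ is rising.

Otherwise some $t\in(n,n+L)$ has $e_t\le K_1e_n/(L-1)\le e_n/2$. Also $a_t\le a_n+K_1e_n$. So $D$ does not increase when we replace $n$ by $t$. We keep $A$, and $(t,A)$ is uneven.

\paragraph{Rising or ahead, with valuable arrivals.}
Both types have $d\le\theta_1a_n$. Suppose that $f(X^{n+3L}\setminus X^n)>\theta a_n$, and normalize $a_n=1$. Let $t\ge n+3L$ be the first flat block, and put $t'=\min\{t,n+4L\}$. Form a window instance whose cores are the subsets of $X^n$ of size at most $\kappa$, and whose buffers are the prefixes of $X^{t'}\setminus X^n$. By~\eqref{eq:sample}, each $P_j$ is at least the corresponding optimum minus $\theta_1$. For the same reason, $A$ contains a core $A_0$ with $f(A_0)\ge1-2\theta_1$.

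To make $A_0$ optimal at stage $0$, add a formal element of additive value $1-f(A_0)$ both to $A_0$ and to the last buffer. Then $P_0=1$, and $O_m$ is still an optimal core for the true last buffer. Apply Theorem~\ref{thm:cert}, discard the formal element, and round by Lemma~\ref{lem:round} with error $\theta_1$. The resulting sets exceed $3/4$ of the optimum at their stages by $c_0\theta-O(\theta_1)\ge c_0\theta/2$.

In block $n$, shrink $A$ to $A_0$, follow the entry, and insert the new arrivals. This is safe because $e_n\le\theta_1$. Then hold the rounded anchor together with all new arrivals until block $t'$ starts. If $t>t'$, coast to an uneven state. If $t=t'$, freeze the buffer $R$ and follow the exit in block $t$. The exit is safe: either $a_t\le5$ and $e_t\le5\theta_1$, or $f(R)\ge a_t-1\ge\frac45a_t$. It ends at $O_m\cup R$, where $f(R)\ge\max\{\theta,a_t-1\}\ge\theta a_t/2$. So the new state is uneven.

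\paragraph{Rising or ahead, without valuable arrivals.}
Now suppose that $f(X^{n+3L}\setminus X^n)\le\theta a_n$, and normalize $f(A)=1$. Then $a_{n+3L}\le1+2\theta$, so it is safe to hold $A$ until then. Let $t$ minimize $e_t$ over $[n+2L,n+3L)$, and put
\[
\Gamma=a_{n+3L}-a_{n+2L},\qquad\text{so that}\quad Le_t\le\Gamma\le2\theta .
\]
In particular, block $t$ is flat. Let $B$ be optimal in $X^t$, and let $N=B\setminus X^n$. We use the notation of Section~\ref{sec:cross}, noting that $\mu\le2\theta$ and $f(N)\le2\theta$. Apply the first case that holds.

\smallskip
\emph{Case 1: $\mu\le K_2e_t$.}
Keep $A$. Its deficit at $t$ is $\mu+e_t\le(K_2+1)\Gamma/L$, while $a_{t+L}-f(A)\ge\Gamma$. So $(t,A)$ is rising.

\smallskip
\emph{Case 2: $\chi(A)\ge2K_1\mu$.}
Keep $A$. At $t$ we have $D=\mu+2K_1e_t\le2\mu$. So $(t,A)$ is uneven.

\smallskip
\emph{Case 3: $\nu_N\ge d+\eta E_N$.}
Move to $B\setminus N$ in block $n$. This is safe by Lemma~\ref{lem:cross}.

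\smallskip
If none of these cases holds, then $\chi(A)<2K_1\mu$, and Lemma~\ref{lem:rigid}(c) gives $E_N\le9K_1(\nu_N^++\chi(B))$. Substituting this into $\nu_N^+\le d+\eta E_N$ yields
\begin{equation}\label{eq:small}
\nu_N^+\le2d+\chi(B)/K_1 .
\end{equation}

\emph{Case 4: $\chi(B)\le K_0d$.}
By~\eqref{eq:small} and Lemma~\ref{lem:rigid}(c), we have $\nu_N^+\le3d$, $E_N\le K_1^2d$, and
\[
0<\mu\le(12+2K_0)d<K_1d .
\]
A rising state has $\mu\ge K_1d$, so the state is ahead. We revise the schedule from block $n'$ on.

Both $A\cap X^{n'}$ and $B\cap X^{n'}$ have at least $0.9k$ elements. Go from the first to the second in block $n'$ by filling up to size $k$, swapping, and deleting what remains. The grid value is at least $3/4$ throughout. By Lemma~\ref{lem:rigid}(a), the true value is at least
\[
\tfrac34-KK_1^2d\ge\tfrac34(1-Ld/2)\ge\tfrac34a_{n'+1}.
\]
So the move is safe. Its last set is worth at least $0.9-KK_1^2d>0.8$.

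\smallskip
\emph{Case 5: $\chi(B)>K_0d$.}
By~\eqref{eq:small}, $\nu_N^+\le3\chi(B)/K_0$. Hence $\mu\le3\chi(B)$ and $e_t<\mu/K_2\le\chi(B)/(2K_1^2)$. Parts (b) and (c) of Lemma~\ref{lem:rigid} give
\[
\tfrac78\nu\ge\tfrac34(\mu-\nu_N^+)+\frac{\chi(B)}{8K}\ge\tfrac34\mu+\frac{\chi(B)}{16K}\ge\tfrac34(\mu+e_t).
\]
Keep $A$ until block $t$, and move to $B$ there. The bound~\eqref{eq:full} applies to this pair and shows that the move is safe. The new state has $D=2K_1e_t\le\min\{\chi(B)/K_1,\mu\}$, so it is uneven.

\smallskip
It remains to finish Cases 3 and 4. In each later block $u\le t$, insert the newly available elements to obtain $B\cap X^u$. These sets are worth at least $0.8$, so they are safe. If $a_{n+3L}-a_t\ge\Gamma/2$, then $a_{t+L}-a_t\ge Le_t/2$, and $(t,B)$ is rising. Otherwise $a_t-a_{n+2L}\ge Le_t/2$, and $(t,B)$ is ahead, with $n+2L-1$ as its earlier block. This completes the induction.
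\end{proof}

\end{document}
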